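\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}_{N,(N_0,\Delta_0)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\Hedge}{\textsc{Hedge}}
\newcommand{\DHedge}{\textsc{D.Hedge}}
\newcommand{\CARE}{\textsc{FTRL-CARE}}
\newcommand{\Meta}{\textsc{Meta-CARE}}

\title{Root-Entropic Regularization Revisited:\\
A Short Proof of Adaptively Minimax Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

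\begin{document}
\maketitle

\begin{abstract}
We revisit prediction with advice from $N$ experts when the conditional law of
the data moves within an unknown convex set. Bilodeau, Negrea, and Roy showed
that if this set has $N_0$ effective experts and gap $\Delta_0$, then the minimax
regret has order $\sqrt{T\log N_0}+(\log N)/\Delta_0$, and that their algorithm
\Meta{} attains this rate without knowing $N_0$ or $\Delta_0$. We give a short,
self-contained proof of their theorem, for the same algorithm and including the
lower bounds. The main observation is that root-entropic regularization amounts
to running \Hedge{} with the learning rate that maximizes a scalar potential,
so that the textbook telescoping argument applies. No local norms or minimax
theorem are needed. The only results we quote are Hoeffding's lemma and the
Azuma--Hoeffding inequality.
\end{abstract}

\section{Introduction}

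The guarantees available to a forecaster depend sharply on what is assumed about
the data. With $N$ experts and $T$ rounds, the optimal regret has order
$\sqrt{T\log N}$ against an adversary, but it stays bounded if the data are
i.i.d.\ and one expert is best in expectation. Bilodeau, Negrea, and Roy
\cite{BNR} connected these extremes by a \emph{semi-adversarial spectrum}, in
which the adversary chooses the law of each observation from a convex set that
is hidden from the player. Their main theorem identifies the minimax rate along
the spectrum and shows that one algorithm, \Meta{}, attains it throughout.

\Meta{} aggregates two algorithms: \Hedge{} with a decreasing learning rate
(\DHedge{}), and follow-the-regularized-leader (FTRL) with a root-entropic
regularizer (\CARE{}). The analysis in \cite{BNR} is long. It develops
local-norm bounds for Legendre regularizers, transfers them to the simplex,
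estimates an inverse Hessian, and controls variances and entropies at auxiliary
weights through a concentration inequality derived from the minimax theorem.
Negrea et al.\ \cite{CARL} later attained the rate with a different algorithm
that needs no aggregation, again through a local-norm theory of FTRL.

\paragraph*{Contributions}
We prove the main theorem of \cite{BNR} by elementary arguments. Beyond the
classical bound for \Hedge{}, which we reprove, there are four steps.
\begin{enumerate}
\item The identity $\sqrt{t(1+H)}=\min_{\eta>0}\{(1+H)/\eta+t\eta/4\}$ turns
\CARE{} into \Hedge{} with a learning rate that maximizes a potential. Changing
the rate can then only help, and the regret telescopes (Lemma~\ref{lem:care}).
This replaces the local-norm analysis.
\item The average of the past conditional laws lies in the constraint set. This
replaces the minimax theorem, and bounds the expected entropy of the weights
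(Lemma~\ref{lem:entropy}).
\item With one effective expert, the late rounds are controlled by a pointwise
bound on the weights alone (Lemma~\ref{lem:tail}). That bound is preserved by
mixing, so one lemma handles both \DHedge{} and \Meta{}. This replaces the
variance bounds, and also repairs a step in the preprint of \cite{BNR}
(Remark~\ref{rem:repair}).
\item One application of Cauchy--Schwarz gives both lower bounds
(Lemma~\ref{lem:planted}).
\end{enumerate}

\paragraph*{Organization}
Sections~\ref{sec:setup} and~\ref{sec:spectrum} recall the setting, and
Section~\ref{sec:main} states the theorem. Section~\ref{sec:conc} contains the
two probabilistic lemmas, and Section~\ref{sec:lower} the lower bounds.
Sections~\ref{sec:hedge} and~\ref{sec:care} give pathwise bounds for \DHedge{}
and \CARE{}, which are combined in Section~\ref{sec:meta}.
Section~\ref{sec:related} discusses earlier work and what we borrow from it.

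\section{Notation and problem setup}\label{sec:setup}

A \emph{game} consists of a prediction space $\hat{\mathcal Y}$, a response space
$\mathcal Y$, and a measurable loss
$\ell:\hat{\mathcal Y}\times\mathcal Y\to[0,1]$. The experts are indexed by
$[N]=\{1,\dots,N\}$. The case $N=1$ is trivial, so we take $N\ge2$. Let $\cF_t$
be generated by all predictions and responses in the first $t$ rounds. A
\emph{data-generating mechanism} $\pi$ specifies, for each $t$, the conditional
law $\pi_t$ given $\cF_{t-1}$ of the expert predictions and response
$(x(t),y(t))\in\hat{\mathcal Y}^N\times\mathcal Y$. A \emph{prediction policy}
$\hat\pi$ draws $\hat y(t)$ given $\cF_{t-1}$ and $x(t)$, conditionally
independently of $y(t)$. Write
\[
\ell_i(t)=\ell(x_i(t),y(t)),\qquad L_i(t)=\sum_{s=1}^t\ell_i(s),\qquad
L_*(t)=\min_{i\in[N]}L_i(t),
\]
and let $\ell(t)$ and $L(t)$ be the corresponding vectors. The \emph{regret} is
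$R(T)=\sum_{t\le T}\ell(\hat y(t),y(t))-L_*(T)$.

By \emph{weights} we mean a sequence $w$ of probability vectors on $[N]$ such
that $w(t)$ is $\cF_{t-1}$-measurable. Their \emph{quasi-regret} is
\[
\hat R_w(T)=\sum_{t=1}^T\ip{w(t)}{\ell(t)}-L_*(T).
\]
A player who copies an expert drawn from $w(t)$ in each round has
$\E R(T)=\E\hat R_w(T)$. Our bounds on $\hat R_w$ hold whichever policy is
actually played. The entropy of a probability vector $u$ is
$H(u)=-\sum_iu_i\log u_i\in[0,\log N]$.

We use two standard inequalities \cite[Appendix~A]{CBL}. \emph{Hoeffding's lemma}
states that if $Z$ takes values in an interval of length $c$, then
$\log\E e^{\lambda Z}\le\lambda\E Z+\lambda^2c^2/8$ for all real $\lambda$. The
\emph{Azuma--Hoeffding inequality} states that, for adapted $Z_s\in[0,1]$ and
$a>0$,
\[
\Pr\Big(\Big|\sum_{s=1}^t\big(Z_s-\E[Z_s\mid\cF_{s-1}]\big)\Big|>a\Big)
\le2e^{-2a^2/t}.
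\]

\section{Semi-adversarial spectrum}\label{sec:spectrum}

Let $\cD$ be a convex set of laws on $\hat{\mathcal Y}^N\times\mathcal Y$, and
let $\mu\ell_i$ denote the mean loss of expert $i$ under $\mu$. Define
\[
\Delta_i(\cD)=\inf_{\mu\in\cD}\Big(\mu\ell_i-\min_{j\in[N]}\mu\ell_j\Big),
\qquad \cI_0=\{i\in[N]:\Delta_i(\cD)=0\}.
\]
The experts in $\cI_0$ are called \emph{effective}. For $N_0\in[N]$ and
$\Delta_0>0$, the class $\cP$ consists of the mechanisms whose conditional laws
all lie in some convex $\cD$ with $|\cI_0|=N_0$ and
\begin{equation}\label{eq:gap}
\mu\ell_i\ge\min_{j\in[N]}\mu\ell_j+\Delta_0
\qquad\text{for all }\mu\in\cD\text{ and }i\notin\cI_0 .
\end{equation}
If $N_0=N$, this class does not depend on $\Delta_0$. Otherwise it is empty for
$\Delta_0>1$. We therefore take $\Delta_0\le1$, and abbreviate
\[
K=\frac{\log N}{\Delta_0}\ge\log2 .
\]

\section{Adaptive optimality of \Meta{}}\label{sec:main}

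For functions $f,f'$ of $(N,N_0,\Delta_0,T)$, we follow \cite{BNR} in writing
$f\lesssim f'$ if there is a constant $C$ such that, for each
$(N,N_0,\Delta_0)$, we have $f\le Cf'$ for all sufficiently large $T$. We write
$f\asymp f'$ if also $f'\lesssim f$. Expectation under a mechanism $\pi$ and a
policy $\hat\pi$ is denoted by $\E_{\pi,\hat\pi}$, and $\sM$ stands for \Meta{},
which is defined in Section~\ref{sec:meta}.

\begin{theorem}[Main result; Theorem~1 of \cite{BNR}]\label{thm:main}
In every game,
\[
\sup_{\pi\in\cP}\E_{\pi,\sM}R(T)\lesssim\sqrt{T\log N_0}+\frac{\log N}{\Delta_0}.
\]
Moreover, there is a game in which, for any fixed $b\in(0,1)$ and with $\Delta_0$
ranging over $(0,b]$,
\[
\sup_{\pi\in\cP}\E_{\pi,\sM}R(T)
\asymp\inf_{\hat\pi}\sup_{\pi\in\cP}\E_{\pi,\hat\pi}R(T)
\asymp\sqrt{T\log N_0}+\frac{\log N}{\Delta_0}.
\]
\end{theorem}

This follows from the quantitative Theorems~\ref{thm:lower} and~\ref{thm:upper}.

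\begin{remark}
We have made explicit two conventions that enter \cite{BNR} through its lower
bounds, which concern particular games and require $\Delta_0\le1/2$ (for
$N_0\ge2$) or $\Delta_0<1/4$ (for $N_0=1$). Our range contains both, and it
cannot include $\Delta_0=1$. Indeed, if $\Delta_0=1$ and $2\le N_0<N$, then each
$\mu\in\cD$ gives some expert zero loss. By convexity, a single expert has zero
loss under every $\mu\in\cD$. Copying any expert who has not yet incurred a loss
then gives regret at most $N-1$.
\end{remark}

\section{Concentration of weights for the semi-adversarial spectrum}
\label{sec:conc}

In this section, we fix a mechanism in $\cP$, its constraint set $\cD$, and an
arbitrary policy. For $g>0$, call weights $w$ \emph{$g$-decaying} if
\begin{equation}\label{eq:decay}
w_i(t)\le\exp\Big\{-\frac g{\sqrt t}\big[L_i(t-1)-L_*(t-1)\big]\Big\}
\qquad\text{for all $i$ and $t$.}
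\end{equation}
This property is preserved when $g$ is decreased. It is also preserved by convex
combinations, even with coefficients that depend on the history.

The first lemma shows that such weights eventually have little more entropy than
the uniform distribution on the effective experts.

\begin{lemma}\label{lem:entropy}
If $w$ is $2$-decaying and $t\ge32K^2$, then $\E H(w(t+1))\le\log N_0+2$.
\end{lemma}

\begin{proof}
By convexity, $\bar\mu=t^{-1}\sum_{s\le t}\pi_s$ lies in $\cD$ for every history.
Since $t\,\bar\mu\ell_j=\sum_{s\le t}\E[\ell_j(s)\mid\cF_{s-1}]$, the
Azuma--Hoeffding inequality gives
\[
|L_j(t)-t\,\bar\mu\ell_j|\le\Delta_0t/4\qquad\text{for all }j\in[N],
\]
except with probability at most
$2Ne^{-\Delta_0^2t/8}\le2Ne^{-4(\log N)^2}\le2/N$. When these inequalities hold,
\eqref{eq:gap} applied to $\bar\mu$ shows that every $i\notin\cI_0$ has
$L_i(t)-L_*(t)\ge\Delta_0t/2$, and hence
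\[
w_i(t+1)\le e^{-\Delta_0t/\sqrt{t+1}}\le e^{-\Delta_0\sqrt{t/2}}\le N^{-4}.
\]
Thus $\varepsilon=\sum_{i\notin\cI_0}w_i(t+1)$ satisfies $\E\varepsilon\le3/N$.
The chain rule for entropy, conditioning on membership of $\cI_0$, gives
$H(w(t+1))\le\log2+\log N_0+\varepsilon\log N$. Finally,
$\log2+3(\log N)/N\le\log2+3/e<2$.
\end{proof}

The second lemma shows that, with one effective expert, only a bounded amount of
regret accrues after an initial phase.

\begin{lemma}\label{lem:tail}
Let $N_0=1$, let $w$ be $g$-decaying with $g\le\sqrt{\log N}$, and set
$r=\lceil4K/g\rceil$. Then $r\le5K/g$ and, for all $T$,
\[
\E\hat R_w(T)\le\E\hat R_w\big(\min\{T,r^2\}\big)+\frac{18r}g+K.
\]
\end{lemma}

\begin{proof}
The bound on $r$ holds because $4K/g\ge4\sqrt{\log2}>16/5$, and
$\lceil z\rceil\le5z/4$ for $z\ge16/5$. For the main claim we may assume $T>r^2$.
Write $\cI_0=\{i_0\}$ and
\[
X_i(t)=L_i(t)-L_{i_0}(t),\qquad
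\delta_i(t)=\E[\ell_i(t)-\ell_{i_0}(t)\mid\cF_{t-1}].
\]
By \eqref{eq:gap}, only $i_0$ can minimize the mean loss under a law in $\cD$,
so $\delta_i(t)\in[\Delta_0,1]$ for $i\ne i_0$. Since $L_*(r^2)\le L_{i_0}(r^2)$,
\begin{equation}\label{eq:split}
\E\hat R_w(T)\le\E\hat R_w(r^2)
+\sum_{i\ne i_0}\sum_{t>r^2}\E[w_i(t)\delta_i(t)]
+\E\max_{i\in[N]}\{-X_i(T)\}.
\end{equation}

Fix $i\ne i_0$ and $\lambda\in(0,\Delta_0]$, and let
$m(t)=\E e^{-\lambda X_i(t)}$. Hoeffding's lemma and the inequality
$e^{-z/2}\le1-z/3$ on $[0,1]$ give
\[
\E\big[e^{-\lambda(X_i(t)-X_i(t-1))}\mid\cF_{t-1}\big]
\le e^{-\lambda\delta_i(t)+\lambda^2/2}
\le e^{-\lambda\delta_i(t)/2}\le1-\lambda\delta_i(t)/3.
\]
The last two bounds imply, respectively,
\begin{equation}\label{eq:mgf}
m(t)\le e^{-\lambda\Delta_0t/2}
\qquad\text{and}\qquad
\E\big[e^{-\lambda X_i(t-1)}\delta_i(t)\big]\le\frac3\lambda\big[m(t-1)-m(t)\big].
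\end{equation}

Cut the rounds after $r^2$ into blocks $(s,4s]$, where $s=4^kr^2$ and $k\ge0$. On
such a block take $\lambda=g/(2\sqrt s)$, which is at most $g^2/(8K)\le\Delta_0$.
For $t$ in the block we have $\lambda\le g/\sqrt t$, so \eqref{eq:decay} gives
$w_i(t)\le e^{-\lambda[L_i(t-1)-L_*(t-1)]}\le e^{-\lambda X_i(t-1)}$. Telescoping
\eqref{eq:mgf}, and using $\lambda\Delta_0s/2=2^krg\Delta_0/4\ge2^k\log N$,
\[
\sum_{t=s+1}^{4s}\E[w_i(t)\delta_i(t)]\le\frac3\lambda\,m(s)
\le\frac{6r}g\,2^kN^{-2^k}.
\]
The double sum in \eqref{eq:split} is therefore at most $18r/g$, because
\[
\sum_{k\ge0}2^kN^{1-2^k}\le\sum_{k\ge0}2^{k+1-2^k}
=1+1+\tfrac12+\tfrac1{16}+\dots<3 .
\]
By Jensen's inequality and \eqref{eq:mgf} with $\lambda=\Delta_0$, the last term
in \eqref{eq:split} is at most
$\Delta_0^{-1}\log\sum_{i}\E e^{-\Delta_0X_i(T)}\le K$.
\end{proof}

\section{Minimax lower bounds}\label{sec:lower}

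Consider the game with $\hat{\mathcal Y}=\mathbb N$,
$\mathcal Y=\{0,1\}^{\mathbb N}$, and $\ell(k,y)=y_k$.

\begin{theorem}\label{thm:lower}
Let $0<\Delta_0\le b<1$ and $v=b(1-b)$. In this game,
\[
\inf_{\hat\pi}\sup_{\pi\in\cP}\E_{\pi,\hat\pi}R(T)\ge
\begin{cases}
\dfrac{v\log N}{14\Delta_0}
&\text{if $N_0=1$ and }T\ge\dfrac{v\log N}{2\Delta_0^2},\\[3mm]
\dfrac{\sqrt{vT\log N_0}}{10}
&\text{if $N_0\ge2$ and }T\ge\dfrac{b\log N_0}{2(1-b)}.
\end{cases}
\]
\end{theorem}

Both cases come from hiding one slightly better expert among $n$. Let
$2\le n\le N$ and $0<\delta\le p<1$. Under the law $\mu_0$, expert $i$ predicts
$i$, the coordinates $y_1,\dots,y_n$ are independent $\mathrm{Ber}(p)$ variables,
and $y_k=1$ for $k>n$. For $j\in[n]$, the law $\mu_j$ is the same except that
$y_j\sim\mathrm{Ber}(p-\delta)$. Given a policy, let $\Pr_j$ and $\E_j$ refer to
i.i.d.\ data from $\mu_j$.

\begin{lemma}\label{lem:planted}
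Let $\tau=p(1-p)(\log n)/(2\delta^2)$. For every policy and every $T$,
\[
\max_{j\in[n]}\E_jR(T)\ge\frac\delta7\min\{T,\tau\}.
\]
\end{lemma}

\begin{proof}
Suppose $t-1\le\tau$. On the $\sigma$-field generated by $\cF_{t-1}$ and
$\hat y(t)$, the density $\Lambda_j$ of $\Pr_j$ with respect to $\Pr_0$ is the
likelihood ratio of $y_j(1),\dots,y_j(t-1)$, since the policy is the same under
both. Hence $\E_0\Lambda_j^2=(1+\frac{\delta^2}{p(1-p)})^{t-1}\le\sqrt n$. The
events $\{\hat y(t)=j\}$ are disjoint, so Cauchy--Schwarz gives
\[
\frac1n\sum_{j=1}^n\Pr_j(\hat y(t)=j)
=\frac1n\,\E_0\sum_{j=1}^n\Lambda_j\mathbf 1\{\hat y(t)=j\}
\le\frac1n\Big(\sum_{j=1}^n\E_0\Lambda_j^2\Big)^{1/2}\le n^{-1/4}<\frac67 .
\]
This applies to at least $\min\{T,\tau\}$ of the rounds $t\le T$. Under $\mu_j$,
every prediction other than $j$ has mean loss at least $\delta$ above that of
expert $j$, so $\E_jR(T)\ge\delta\sum_{t\le T}\Pr_j(\hat y(t)\ne j)$. Averaging
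over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $N_0=1$, take $n=N$, $p=b$, and $\delta=\Delta_0$. Each singleton $\{\mu_j\}$,
$j\in[n]$, has one effective expert and satisfies \eqref{eq:gap}. Since
$T\ge\tau$, Lemma~\ref{lem:planted} gives the lower bound
$\delta\tau/7=v(\log N)/(14\Delta_0)$.

If $N_0\ge2$, take $n=N_0$, $p=1-b$, and $\delta=\sqrt{v(\log N_0)/(2T)}\le p$,
so that $\tau=T$. Let $\cD$ be the convex hull of $\mu_1,\dots,\mu_n$. Each
expert $j\le n$ is effective, being best under $\mu_j$, and each $i>n$ has
$\Delta_i(\cD)\ge1-p\ge\Delta_0$. Lemma~\ref{lem:planted} gives the lower bound
$\delta T/7\ge\sqrt{vT\log N_0}/10$.
\end{proof}

\section{Performance of \DHedge{}}\label{sec:hedge}

This section recalls the classical analysis of \Hedge{} \cite{CBL,CZ,dR}. For
$\eta>0$ and $L\in\mathbb R^N$, let
\[
q_i(\eta,L)=\frac{e^{-\eta L_i}}{\sum_je^{-\eta L_j}},\qquad
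M(\eta,L)=-\frac1\eta\log\sum_je^{-\eta L_j}\ \le\ \min_jL_j .
\]
Direct calculation gives, for every probability vector $u$,
\begin{equation}\label{eq:gibbs}
\ip uL-\frac{H(u)}\eta=M(\eta,L)+\frac{\KL(u\,\|\,q(\eta,L))}\eta,
\qquad
\frac{\partial M}{\partial\eta}(\eta,L)=\frac{H(q(\eta,L))}{\eta^2},
\end{equation}
where $\KL$ is relative entropy. \Hedge{} with learning rates $\eta_t$ has weights
$w(t)=q(\eta_t,L(t-1))$. These are $g$-decaying whenever $\eta_t\ge g/\sqrt t$
for all $t$, since the normalizing sum is at least $e^{-\eta_tL_*(t-1)}$.
Hoeffding's lemma, applied to $\ell_I(t)$ with $I\sim w(t)$, gives
\begin{equation}\label{eq:step}
\ip{w(t)}{\ell(t)}\le M(\eta_t,L(t))-M(\eta_t,L(t-1))+\frac{\eta_t}8 .
\end{equation}

\begin{lemma}\label{lem:hedge}
If $\eta_t$ is non-increasing, then
$\hat R_w(T)\le(\log N)/\eta_T+\frac18\sum_{t\le T}\eta_t$ for every loss
sequence.
\end{lemma}

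\begin{proof}
By \eqref{eq:gibbs}, the function $\bar M(\eta,L)=M(\eta,L)+(\log N)/\eta$ equals
$\min_u\{\ip uL+(\log N-H(u))/\eta\}$. It is therefore non-increasing in $\eta$,
and it vanishes at $L=0$. Sum \eqref{eq:step} with $\bar M$ in place of $M$.
Since $\bar M(\eta_t,L(t))\le\bar M(\eta_{t+1},L(t))$, the differences add up to
at most $\bar M(\eta_T,L(T))\le L_*(T)+(\log N)/\eta_T$.
\end{proof}

\DHedge{} uses $\eta_t=\sqrt{(\log N)/t}$. Its weights $w^\sH$ are
$\sqrt{\log N}$-decaying. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$, their
quasi-regret satisfies
\begin{equation}\label{eq:dhedge}
\hat R_\sH(T)\le\tfrac54\sqrt{T\log N}.
\end{equation}

\section{Performance of \CARE{}}\label{sec:care}

The weights of \CARE{} are
\[
w^\sC(t)=\operatorname*{arg\,min}_u\Big\{\ip u{L(t-1)}-\sqrt{t\,(1+H(u))}\Big\},
\]
where $u$ ranges over probability vectors. They are \Hedge{} weights with an
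implicit learning rate, as observed in \cite{BNR}. That rate need not be
monotone, so Lemma~\ref{lem:hedge} does not apply. However, monotonicity served
only to ensure that changing the rate does not decrease the potential. This is
automatic if the new rate maximizes the potential.

\begin{lemma}\label{lem:care}
The weights $w^\sC$ are well defined and $2$-decaying. For every loss sequence,
their quasi-regret satisfies
\[
\hat R_\sC(T)\le\sqrt{1+\log N}+\frac34\sum_{t=1}^T\sqrt{\frac{1+H(w^\sC(t))}t}.
\]
\end{lemma}

\begin{proof}
Define
\[
F_t(\eta)=M(\eta,L(t-1))-\frac1\eta-\frac{t\eta}4,\qquad
\Phi_t=\max_{\eta>0}F_t(\eta).
\]
Since $M$ is bounded above in $\eta$, $F_t$ tends to $-\infty$ at both ends of
$(0,\infty)$, so it has a maximizer $\eta_t$. Put $w=q(\eta_t,L(t-1))$. By
\eqref{eq:gibbs}, the equation $F_t'(\eta_t)=0$ reads
\begin{equation}\label{eq:rate}
\eta_t=2\sqrt{(1+H(w))/t}.
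\end{equation}
For every probability vector $u$, the AM--GM inequality and \eqref{eq:gibbs} give
\begin{align*}
\ip u{L(t-1)}-\sqrt{t\,(1+H(u))}
&\ge\ip u{L(t-1)}-\frac{1+H(u)}{\eta_t}-\frac{t\eta_t}4\\
&=\Phi_t+\frac{\KL(u\,\|\,w)}{\eta_t},
\end{align*}
with equality at $u=w$ by \eqref{eq:rate}. So $w$ is the unique minimizer, that
is, $w^\sC(t)=w$. These weights are $2$-decaying because $\eta_t\ge2/\sqrt t$.
Now \eqref{eq:step} becomes
\[
\ip{w^\sC(t)}{\ell(t)}\le F_{t+1}(\eta_t)-F_t(\eta_t)+\frac{3\eta_t}8
\le\Phi_{t+1}-\Phi_t+\frac{3\eta_t}8 .
\]
Sum over $t$, and use $\Phi_{T+1}\le L_*(T)$, $\Phi_1=-\sqrt{1+\log N}$, and
\eqref{eq:rate}.
\end{proof}

\section{Performance of \Meta{}}\label{sec:meta}

\Meta{} runs \Hedge{} on two meta-experts, whose losses in round $t$ are
$\ip{w^\sH(t)}{\ell(t)}$ and $\ip{w^\sC(t)}{\ell(t)}$. Its learning rate in round
$t\ge2$ is $1/\sqrt{t-1}$. The rate in round $1$ is immaterial, and we set it to
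$1$. The weights $w^\sM(t)$ are the resulting convex combination of $w^\sH(t)$
and $w^\sC(t)$. This is the algorithm of \cite[Theorem~8]{BNR}.\footnote{There
$c_{\sC,1}=c_{\sC,2}=c_\sM=1$, and \DHedge{} has learning rate $g(N)/\sqrt t$.
The preprint prints the factor $\sqrt{\log N}$ both in
$g(N)=c_\sH\sqrt{\log N}$ and in the value of $c_\sH$. We take
$g(N)=\sqrt{\log N}$, as in the opening of its Section~10 and as its proof
requires.} The first $T$ learning rates sum to at most $2\sqrt T$, and
$\log2+1/4<1$. Lemma~\ref{lem:hedge} for two experts therefore gives
\begin{equation}\label{eq:meta}
\hat R_\sM(T)\le\min\{\hat R_\sH(T),\hat R_\sC(T)\}+\sqrt T .
\end{equation}

\begin{theorem}\label{thm:upper}
In every game, for all $\pi\in\cP$ and all $T$,
\[
\E_{\pi,\sM}R(T)\le
\begin{cases}
5\sqrt{T\log N_0}+17\,(\log N)^{3/2}/\Delta_0&\text{if }N_0\ge2,\\[1mm]
300\,(\log N)/\Delta_0&\text{if }N_0=1.
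\end{cases}
\]
\end{theorem}

\begin{proof}
Write $\E=\E_{\pi,\sM}$, so that $\E R(T)=\E\hat R_\sM(T)$.

Suppose $N_0\ge2$, and let $t_0=\lceil32K^2\rceil\le36K^2$. In
Lemma~\ref{lem:care}, bound the entropy by $\log N$ for $t\le t_0$. For $t>t_0$,
use Jensen's inequality and Lemma~\ref{lem:entropy}. With \eqref{eq:meta}, this
gives
\[
\E\hat R_\sM(T)\le(1+9K)\sqrt{1+\log N}+\tfrac32\sqrt{T(3+\log N_0)}+\sqrt T .
\]
Each of $K$, $\log N$, and $\log N_0$ is at least $\log2$, so the right side is
at most $17K\sqrt{\log N}+5\sqrt{T\log N_0}$.

Suppose $N_0=1$. Apply Lemma~\ref{lem:tail} to $w^\sH$ with $g=\sqrt{\log N}$,
bounding the initial phase by \eqref{eq:dhedge}. For every $T$, we obtain
\[
\E\hat R_\sH(T)\le\frac{25}4K+\frac{90K}{\log N}+K\le138K .
\]
Both $w^\sH$ and $w^\sC$ are $\frac45$-decaying, since $\frac45<\sqrt{\log2}$,
and hence so is $w^\sM$. Apply Lemma~\ref{lem:tail} to $w^\sM$ with $g=\frac45$,
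so that $r\le25K/4$. Bounding the initial phase by \eqref{eq:meta} and the
previous display,
\[
\E\hat R_\sM(T)\le(138K+r)+\frac{45}2r+K\le300K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $N_0=1$, then $\sqrt{T\log N_0}=0$. If $N_0\ge2$, then $\sqrt{T\log N_0}$
exceeds both $K$ and $K\sqrt{\log N}$ for all large $T$. In either case,
Theorem~\ref{thm:upper} bounds the worst-case expected regret of \Meta{} by
$300(\sqrt{T\log N_0}+K)$ for all large $T$. Likewise,
Theorem~\ref{thm:lower} bounds the minimax regret in its game from below by
$c_b(\sqrt{T\log N_0}+K)$ for all large $T$, where $c_b>0$ depends only on $b$.
The minimax regret is at most the worst-case expected regret of \Meta{}, so the
three rates agree.
\end{proof}

\begin{remark}\label{rem:repair}
For $N_0=1$, the proof of Theorem~8 in the preprint of \cite{BNR} bounds the late
rounds by $\E\sum_{t\ge t_0}\sum_{i\ne i_0}(w_i^\sH(t)+w_i^\sC(t))$, where $t_0$
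has order $K^2$, and states that this is $O(1/\Delta_0)$. That estimate does not
hold uniformly in $\Delta_0$. With $N=2$ and constant losses $(0,\Delta_0)$, we
have $w_2^\sH(t)\ge\frac12e^{-\Delta_0\sqrt t}$, so the rounds from $t_0$ to
$2t_0$ already contribute order $\Delta_0^{-2}$. Lemma~\ref{lem:tail} avoids the
problem by keeping the factor $\delta_i(t)$ next to each weight. We have not
compared this step with the journal version.
\end{remark}

\section{Related work}\label{sec:related}

\subsection{Semi-adversarial regret}

The setting, the algorithms \CARE{} and \Meta{}, and Theorem~\ref{thm:main} are
due to Bilodeau, Negrea, and Roy \cite{BNR}. We also take from them the use of
quasi-regret, the formula \eqref{eq:rate}, the decomposition \eqref{eq:meta},
and the plan of controlling entropy through \eqref{eq:decay} after order $K^2$
rounds. The first bound in \eqref{eq:mgf} is the elementary case $N_0=1$ of their
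concentration inequality. None of their results is assumed here.

The closest later work that we know is by Negrea et al.\ \cite{CARL}. Their
algorithm \textsc{FTRL-CARL} uses a coordinatewise root-logarithmic regularizer.
It has better finite-time guarantees than those of \cite{BNR}, and we do not
recover that improvement. Their analysis rests on a general local-norm bound for
linearly decomposable regularizers, and it does not cover \Meta{}. In our proof,
the whole FTRL analysis is Lemma~\ref{lem:care}, which uses only one derivative
of a scalar function.

\subsection{Stochastic and adversarial guarantees for \Hedge{}}

Lemma~\ref{lem:hedge} is known in this form from Chernov and Zhdanov \cite{CZ};
see also \cite[Theorem~2.3]{CBL} and the mix-loss analysis of de Rooij et al.\
\cite{dR}. Rakhlin, Shamir, and Sridharan \cite{RSS} chose a learning rate by
optimizing a penalized log-sum-exp potential, for a known horizon.
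Lemma~\ref{lem:care} shows that \CARE{} is an anytime algorithm of this kind.

The division into a worst-case initial phase and a concentrated late phase
follows Mourtada and Ga\"iffas \cite{MG}, who proved that \DHedge{} is optimal
for i.i.d.\ data with a gap. Amir et al.\ \cite{Amir} and Ito \cite{Ito} bound
its pseudo-regret under weaker gap conditions, by self-bounding arguments that
start from a second-order regret bound. Lemma~\ref{lem:tail} needs no such
bound, which is why it applies directly to a mixture of algorithms.

\subsection{Lower bounds}

Hiding one biased coin among many is a standard construction. Mourtada and
Ga\"iffas \cite{MG} proved the lower bound of order $(\log N)/\Delta_0$, and
noted that tuning the gap recovers the worst-case rate; see also \cite{Ito}.
Second-moment bounds for testing many hypotheses are classical
\cite[Chapter~2]{Tsy}. In \cite{BNR}, the case $N_0=1$ is quoted from \cite{MG},
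and the case $N_0\ge2$ is derived from a central limit theorem and a bound on
Gaussian maxima. Lemma~\ref{lem:planted} covers both cases, with explicit
thresholds on $T$.

\begin{thebibliography}{10}

\bibitem{Amir}
I.~Amir, I.~Attias, T.~Koren, R.~Livni, and Y.~Mansour.
Prediction with corrupted expert advice.
In \emph{Advances in Neural Information Processing Systems}, 2020.
arXiv:2002.10286.

\bibitem{BNR}
B.~Bilodeau, J.~Negrea, and D.~M. Roy.
Relaxing the i.i.d.\ assumption: Adaptively minimax optimal regret via
root-entropic regularization.
\emph{Annals of Statistics}, 51(4):1850--1876, 2023.
Numbering refers to the preprint, arXiv:2007.06552.

\bibitem{CBL}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CZ}
A.~Chernov and F.~Zhdanov.
Prediction with expert advice under discounted loss.
In \emph{Algorithmic Learning Theory}, 2010.

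\bibitem{dR}
S.~de Rooij, T.~van Erven, P.~D. Gr\"unwald, and W.~M. Koolen.
Follow the leader if you can, hedge if you must.
\emph{Journal of Machine Learning Research}, 15:1281--1316, 2014.

\bibitem{Ito}
S.~Ito.
On optimal robustness to adversarial corruption in online decision problems.
In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2109.10963.

\bibitem{MG}
J.~Mourtada and S.~Ga\"iffas.
On the optimality of the Hedge algorithm in the stochastic regime.
\emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1809.01382.

\bibitem{CARL}
J.~Negrea, B.~Bilodeau, N.~Campolongo, F.~Orabona, and D.~M. Roy.
Minimax optimal quantile and semi-adversarial regret via root-logarithmic
regularizers.
In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2110.14804.

\bibitem{RSS}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

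\bibitem{Tsy}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
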